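# A Transitive CaLLM Judge is a Linear Judge: The Price of Multicalibrating on Difference Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise LLM judges are used to rank candidate answers, which requires their verdicts to be transitive. CaLLM debiases such a judge by fitting a nonlinear multicalibrator to the *difference* of the two response embeddings. We ask whether the corrected verdicts still form a ranking, and show that they do so only to the extent that they come from a linear reward model. Suppose that a judge sees feature differences and is cyclic on a fraction $\varepsilon$ of triples. Under smoothness and isoperimetry assumptions, we prove that it agrees with a linear reward on all but a fraction $\tilde O(\varepsilon^{1/3})$ of pairs. If the judge also sees the source models, the reward is linear within each model. For a single well-conditioned log-concave population, we improve the bound to $O(\varepsilon^{1/2})$. Both bounds are independent of the dimension, and both exponents are optimal. Consequently, any accuracy gained over linear rewards is paid for in cycles. Finally, we show that multicalibrating on two verbosity groups can force cycles even when human preferences are perfectly transitive.

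## 1 Introduction

LLM judges compare two answers at a time (Zheng et al., 2023), but their verdicts are typically used to select a best answer or to build a leaderboard. These uses suffer when the judge prefers $R_1$ to $R_2$, $R_2$ to $R_3$, and $R_3$ to $R_1$. Such cycles have been observed in off-the-shelf judges (Xu et al., 2025; Gupta and Kumar, 2026).

Judges also exhibit position, verbosity and family biases. To mitigate them, Barbera et al. (2026) introduce CaLLM, which multicalibrates the judge's score $f_0$ over the representation $[\mathrm{PCA}(e_1-e_2),f_0]$, where $e_1,e_2$ embed the two responses. The method combines two design choices. The subtraction removes what the responses share, and a tree ensemble then searches for nonlinear error patterns. Their guarantees concern one pair at a time and leave open whether the corrected verdicts are consistent with each other.

In this work, we show that the two choices conflict. If the differences $z_1-z_2$ and $z_2-z_3$ both win, transitivity requires their sum to win. The winning differences must therefore be closed under addition, which essentially forces them to form a half-space (Blackwell and Girshick, 1954). However, no learned judge is exactly transitive, and one may hope that in high dimension a few cycles buy a great deal of nonlinearity. For Gaussian features, stability results for Borell's inequality exclude this (Mossel and Neeman, 2015; Eldan, 2015; Heilman, 2021). Their proofs rely on Gaussian structure, and we know of no dimension-free result for other feature distributions.

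**Our contributions.**

- (i) We prove a dimension-free bound on the distance from a difference-based judge to a linear reward in terms of its cycle rate. It requires neither symmetry nor log-concavity, and it covers explicitly named bias groups (Theorem 1).
- (ii) We obtain a square-root bound, with no logarithmic loss, for all well-conditioned log-concave features (Theorem 2).
- (iii) We deduce that accuracy gains and multicalibration can each force cycles, whichever algorithm is used (Corollary 1 and Proposition 1).
- (iv) We show that both exponents are optimal, so the Gaussian exponent $1/2$ fails in general (Proposition 2).

## 2 Preliminaries

**LLM-as-a-judge.** We fix a prompt and draw responses independently from a common distribution. A response is described by $R=(Z,A)$, where $Z\in\mathbb R^d$ is a feature vector and $A\in\{1,\dots,k\}$ is a *type*, e.g., its source model. If changing the prompt only shifts the features, the shift cancels in differences, and our results hold across prompts with $Z$ the unshifted features.

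For an instance $X=(R_1,R_2)$, the label $Y=1$ means that the human prefers $R_1$. A judge outputs $f(X)\in[0,1]$. Its verdict is $v=+1$ if $f(X)\ge\frac12$ and $v=-1$ otherwise, and its accuracy is $\mathrm{Acc}(f)=\mathbb P(v=2Y-1)$.

**Definition 1 (Difference judge).** A *difference judge* is any measurable function of $Z_1-Z_2$, the types $A_1,A_2$, and independent noise drawn afresh at each call.

*Example (CaLLM).* Let $Z$ contain the embedding and the response length, and let $A$ be the source model. Suppose that $f_0$ depends on the responses through their types and a difference of latent scores, which we append to $Z$. This covers Bradley–Terry judges with position offsets, rounding and sampling noise. Then CaLLM is a difference judge for any choice of multicalibrator. So is CaLLM$+g$, which also receives the bias groups: position and family groups are functions of the types, and verbosity groups are functions of the length difference.

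**Cycles and linear rewards.** A *linear reward* is a function $u(z,a)=\langle w_a,z\rangle+c_a$ with all $w_a\ne0$. Its verdict is $v_u=\operatorname{sign}(u(R_1)-u(R_2))$. For $k=1$, this is a linear probe on the difference.

**Definition 2 (Cycle rate and nonlinearity).** Draw three responses and judge each pair once, in a uniformly random presentation order. The *cycle rate* $\mathrm{Cyc}(f)$ is the probability that the verdicts form a cycle. The *nonlinearity* of $f$ is
$$\mathrm{NL}(f)=\inf_u\ \mathbb P(v\ne v_u),$$
where $u$ ranges over linear rewards.

The cycle rate can be estimated without human labels. Since rewards never cycle, a union bound gives $\mathrm{Cyc}(f)\le3\,\mathrm{NL}(f)$. We seek a converse.

**Feature distributions.** We use two standard classes, with $\kappa\ge1$.

**Definition 3 (Regular and well-conditioned laws).** Let $Z$ have density $e^{-V}$ with $V\in C^2(\mathbb R^d)$. Its law is *$\kappa$-regular* if $\nabla^2V\preceq\kappa I$ and the Cheeger inequality
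$$\mathbb E|h(Z)-\mathbb Eh(Z)|\le2\,\mathbb E|\nabla h(Z)|\tag{1}$$
holds for all smooth Lipschitz $h$ (hence, by mollification, for all Lipschitz $h$). It is *$\kappa$-well-conditioned* if $I\preceq\nabla^2V\preceq\kappa I$.

Well-conditioned laws are regular (Appendix A.1). Since $\mathrm{Cyc}$ and $\mathrm{NL}$ are affine invariant, either condition only needs to hold after an invertible affine change of coordinates.

**Multicalibration.** We use the normalization of Barbera et al. (2026). Given group indicators $\mathcal G$ and confidence bands $\mathcal I$, the judge is $(\mathcal G,\mathcal I,\alpha)$-*multicalibrated* if
$$\bigl|\mathbb E[(Y-f)\,g\,\mathbb 1\{f\in I\}]\bigr|\le\alpha\sqrt{\mathbb E[g\,f(1-f)]}\qquad\text{for all }g\in\mathcal G,\ I\in\mathcal I.$$

## 3 Transitive Difference Judges

We consider the following task.

> **Given:** a difference judge $f$ whose verdicts rarely form a cycle;
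>
> **Do:** construct a linear reward that reproduces most of its verdicts, with an error that does not depend on $d$.

Three issues arise. **First**, a judge with few cycles is close to some ranking, but that ranking has no obvious geometric structure (Section 3.1). **Second**, responses near the top or bottom of the ranking have few close competitors, so cycles constrain them only weakly (Section 3.2). **Third**, we need to relate nonlinearity to the goals of bias mitigation (Section 3.3).

### 3.1 Few Cycles Force a Linear Reward

We study the *Borda score* $b$ of a response, i.e., its expected verdict against a random opponent. Because the judge sees only differences, $b$ is a convolution, and $\nabla b$ is determined by the set of opponents that the response beats. If cycles are rare, this set is nearly determined by $b$ itself. Hence
$$\nabla b\approx G(b)$$
for some curve $G:\mathbb R\to\mathbb R^d$. The Cheeger inequality keeps $G$ away from zero, and the symmetry of second derivatives prevents it from turning. The level sets of $b$ are thus close to parallel hyperplanes.

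**Theorem 1 (Few cycles imply linearity).** *Suppose that the law of $Z$ given $A=a$ is $\kappa$-regular for every $a$. Then every difference judge with $\mathrm{Cyc}(f)=\varepsilon$ satisfies*
$$\mathrm{NL}(f)\le C(k\kappa)^C\,\varepsilon^{1/3}\log^{2/3}(1/\varepsilon),$$
*where $C$ is an absolute constant and the bound is read as $0$ when $\varepsilon=0$.*

*Proof.* See Appendix A.4. ∎

The judge need not be continuous, monotone or swap-consistent. It also need not observe the types, so these may be latent clusters. In particular, the theorem covers mixtures of $k$ Gaussians with covariances between $I/\kappa$ and $I$, wherever their means lie.

### 3.2 The Value of Log-Concavity

For log-concave features, the two ends of the ranking cause no loss.

**Theorem 2 (Square-root bound).** *Suppose that $k=1$ and that the law of $Z$ is $\kappa$-well-conditioned. Then every difference judge satisfies*
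$$\mathrm{NL}(f)\le C\kappa^C\sqrt{\mathrm{Cyc}(f)},$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix A.5. ∎

The proof applies (1) within hyperplanes, which avoids dividing by $G$ where it is small. A further integration by parts removes the logarithm.

### 3.3 Consequences for Multicalibrated LLM Judges

Let $\mathrm{Acc}_{\rm lin}$ be the supremum of the accuracies of linear rewards. Define also
$$\gamma(\mathcal G)=\inf_u\ \sup_{g\in\mathcal G,\ \sigma=\pm1}\ \mathbb E\bigl[-\sigma(2Y-1)\,g\,\mathbb 1\{v_u=\sigma\}\bigr].$$
The expectation is the mass of wrong verdicts minus the mass of correct ones, among the instances of group $g$ on which $u$ returns $\sigma$.

**Corollary 1 (What nonlinearity costs).** *Under the assumptions of Theorem 1 or Theorem 2, let $B(f)$ be the corresponding upper bound. For any distribution of the labels:*

1. *$\mathrm{Acc}(f)-\mathrm{Acc}_{\rm lin}\le B(f)$.*
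2. *If $f$ is $(\mathcal G,\mathcal I,\alpha)$-multicalibrated and $\mathcal I$ contains $[0,\frac12)$ and $[\frac12,1]$, then $\gamma(\mathcal G)-\alpha\le B(f)$.*

*Proof.* See Appendix A.6. ∎

These are the same two bands that Barbera et al. (2026) require for their accuracy guarantee. For well-conditioned features, beating every linear reward by a margin $\Gamma$ thus requires a cycle rate of at least $\Gamma^2/\mathrm{poly}(\kappa)$.

## 4 Analytical Evaluation

We examine the results through explicit constructions, organized around three questions.

- **Q1.** Can debiasing force cycles when humans are transitive?
- **Q2.** Can the exponents be improved?
- **Q3.** Can either part of the regularity assumption be dropped?

**Q1: Two verbosity groups suffice to force cycles.** Let $k=1$ and $Z\sim N(0,I_d)$, with the first coordinate $z^{(1)}$ representing standardized length. Humans like longer answers up to a point, and rank them by $\min\{z^{(1)},\frac12-2z^{(1)}\}$. With $\Delta=Z_1^{(1)}-Z_2^{(1)}$, consider the groups "somewhat longer" and "much longer":
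$$g_1=\mathbb 1\{0<\Delta\le1\},\qquad g_2=\mathbb 1\{\Delta>1\}.$$

**Proposition 1 (Unbiased judges must cycle).** *There are absolute constants $\alpha_0,\varepsilon_0>0$ such that, in every dimension, each $(\{g_1,g_2\},\{[0,\frac12),[\frac12,1]\},\alpha_0)$-multicalibrated difference judge has $\mathrm{Cyc}(f)\ge\varepsilon_0$.*

*Proof.* See Appendix A.7. ∎

Multicalibrated difference judges exist, e.g., $\mathbb P(Y=1\mid Z_1-Z_2)$, but all of them cycle. A judge that sees both lengths can output $Y$ and be both unbiased and transitive. The conflict is therefore caused by the subtraction, and more calibration data cannot resolve it.

**Q2: Both exponents are optimal.**

**Proposition 2 (Tightness).** *Let $k=1$.*

1. *For $Z\sim N(0,1)$ and all small $h>0$, there is a difference judge with $\mathrm{Cyc}(f)\le3h^2$ and $\mathrm{NL}(f)\ge h/2$. For suitable transitive human preferences, it also has $\mathrm{Acc}(f)-\mathrm{Acc}_{\rm lin}\ge h/4$.*
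2. *For every $\eta\in(0,1)$, the ratio $\mathrm{NL}(f)/\mathrm{Cyc}(f)^{1/3+\eta}$ is unbounded over difference judges and $(1+1/\eta)^2$-regular laws on $\mathbb R^2$.*

*Proof.* See Appendix A.8. ∎

The second construction is a hairpin-shaped distribution on which the judge gives a bonus to one arm. Cycles then essentially require all three responses to lie near the rarely visited bend.

**Q3: Neither part can be dropped.** Let $k=1$. The mixture $\frac12N(0,1)+\frac12N(K,1)$ has $V''\le1$ but violates (1) for large $K$. Let the judge prefer the larger feature when $|Z_1-Z_2|>K/2$ and the smaller one otherwise. As $K\to\infty$, it ranks the clusters increasingly and the responses within each cluster decreasingly. Hence $\mathrm{Cyc}\to0$ while $\mathrm{NL}\to\frac12$.

Conversely, $Z=(\xi,\xi^2)/3$ with $\xi$ uniform on $[0,1]$ satisfies (1) but has no density. Here $Z_1-Z_2$ almost surely determines both responses, so ranking by $\cos(4\pi\xi)$ is a difference judge with no cycles. No quadratic in $\xi$ induces this ranking, so $\mathrm{NL}>0$ by compactness of the set of directions.

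## 5 Related Work

**LLM judges and multicalibration.** Multicalibration is due to Hébert-Johnson et al. (2018). Barbera et al. (2026) apply it to judges and bound the bias of groups whose error structure the representation captures. Cycle rates have been used to diagnose judges and to motivate aggregation methods (Xu et al., 2025; Gupta and Kumar, 2026; Qian et al., 2026). We instead prove lower bounds on the cycle rate that follow from the representation.

**Quantitative social choice.** Blackwell and Girshick (1954) characterize linear orders through translation invariance, and our theorems are robust versions of that principle. They parallel the quantitative Arrow theorems of Kalai (2002) and Mossel (2012), which concern ordinal ballots. The formula for cycles in terms of Borda scores is due to Kendall and Babington Smith (1940). Fox and Sudakov (2008) show that a tournament with cycle rate $\varepsilon$ is $O(\sqrt\varepsilon)$-close to *some* ranking, which Hązła et al. (2020) apply to comparisons of dice. Our Lemma 1 is a weighted form of that result. The new step is to show that the ranking is linear.

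**Stability of linear structure.** For Gaussian features and an odd verdict function $s$, the cycle rate equals $\frac14-\frac34\mathrm{Stab}_{1/2}(s)$, where $\mathrm{Stab}$ denotes Gaussian noise stability. The Gaussian case of Theorem 2 is therefore a stability statement for the inequality of Borell (1985). Mossel and Neeman (2015) proved a polynomial bound, Eldan (2015) obtained the square root up to a logarithm, and Heilman (2021) removed the logarithm for balanced sets. We claim no novelty in that case. From Mossel and Neeman we borrow the idea of reparametrizing a smoothed verdict so that it becomes nearly linear. From Johnson and Barron (2004), who study nearly additive functions of a sum, we borrow the idea of differentiating a convolution through the score function and then applying a Poincaré-type inequality.

## 6 Conclusion

We asked whether a judge multicalibrated on a difference embedding still ranks its candidates. We showed that its cycle rate controls its distance to a linear reward, with optimal exponent $1/3$ for regular features and $1/2$ for well-conditioned ones. Under these assumptions, a nonlinear and transitive correction requires features of the individual responses.

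**Limitations and future work.** Our results are population-level, assume independent responses, and have unoptimized constants. We have not measured cycle rates on benchmarks. The application to CaLLM assumes that the base score is itself a difference judge, which real verbalized confidences may violate. We leave open whether the logarithm in Theorem 1 is needed and whether Theorem 2 extends to all log-concave laws.

## A Proofs

### A.1 Notation and Reductions

We write $\lesssim$ for an inequality up to a factor $C(k\kappa)^C$ with $C$ absolute, and $\mathbb E[h;B]=\mathbb E[h\mathbb 1_B]$. Gradients are taken in $z$ at fixed type. For a vector $G$ and a unit vector $\theta$, we write $G_\theta=\langle G,\theta\rangle$. Let $p_a$ be the density of $Z$ given $A=a$, and let $\rho(z,a)=\nabla\log p_a(z)$.

We use two standard facts.

**(F1)** If $\nabla^2V\succeq I$, then (1) holds, and $|\mathrm{Cov}(h,\tilde h)|\le\mathrm{Lip}(\tilde h)\,\mathbb E|\nabla h|$ for Lipschitz $h,\tilde h$.

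For the standard Gaussian, (1) holds with constant $\sqrt{\pi/2}$ (Pisier, 1986). The covariance bound follows from the identity $\mathrm{Cov}(h,\tilde h)=\int_0^1\mathbb E\langle\nabla h(N),\nabla\tilde h(N_t)\rangle dt$, where $N,N_t$ are $t$-correlated standard Gaussians. Both bounds transfer because $e^{-V}$ is a 1-Lipschitz image of the standard Gaussian (Caffarelli, 2000).

**(F2)** The constant in (1) grows by a factor of at most $L$ under an $L$-Lipschitz map, and it is subadditive under independent sums. These follow from the chain rule and from conditioning on one summand, respectively.

For responses $x=(z,a)$ and $x'=(z',a')$, let $T(x,x')$ be the probability that $x$ wins minus the probability that it loses, under a random presentation order. Then $T$ is antisymmetric, $|T|\le1$, and $T(x,x')=s_{aa'}(z-z')$ for some functions $s_{aa'}$. The Borda score is $b(x)=\mathbb E\,T(x,R)$.

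Three signs are all equal exactly when $\frac14(1+v_1v_2+v_2v_3+v_3v_1)=1$, and this expression is $0$ otherwise. Together with the antisymmetry of $T$ and $v_u$, this gives
$$\mathrm{Cyc}(f)=\tfrac14\bigl(1-3\,\mathbb Eb^2\bigr),\qquad\mathrm{NL}(f)=\tfrac12\inf_u\mathbb E|T-v_u|.\tag{2}$$

From now on, fix any $\varepsilon\in(\mathrm{Cyc}(f),1/e)$. It suffices to prove the bounds for this $\varepsilon$ and let $\varepsilon\downarrow\mathrm{Cyc}(f)$. Put
$$\delta=\varepsilon^{1/3},\qquad\ell=\log(1/\varepsilon),\qquad\lambda(y)=\log(e/y).$$

Both quantities in (2) are continuous under total-variation perturbations of the law and uniform perturbations of $T$. This permits two reductions.

*Smoothing.* Replace $Z$ by $(Z+\sigma N)/(1+\sigma)$, with $N$ an independent standard Gaussian and $\sigma$ small. Inequality (1) persists by (F2). The upper Hessian bound persists with $\kappa(1+\sigma)^2$, because mixtures of log-convex functions are log-convex. A lower bound $\nabla^2V\succeq I$ becomes $\nabla^2V\succeq\frac{(1+\sigma)^2}{1+\sigma^2}I\succeq I$, by the preservation of strong log-concavity under convolution (Saumard and Wellner, 2014). We may thus assume that $p_a$ has integrable first and second derivatives, and that $b(\cdot,a)$ is real-analytic with bounded gradient.

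*Removing ties.* Replace $T$ by $(1-\sigma')T+\sigma'\operatorname{sign}(z^{(1)}-z'^{(1)})$ with $\sigma'$ small. For each $a$, at most one value of $\sigma'$ makes $b(\cdot,a)$ constant. Nonconstant analytic functions have null level sets, so we may assume that $b(R)$ has a continuous distribution function $F$.

### A.2 Ranking by the Borda Score

Let $U=2F(b)-1$, which is uniform on $[-1,1]$. Define
$$D(x,x')=\operatorname{sign}(b(x)-b(x'))-T(x,x'),$$
$$m(x)^2=\varepsilon+\mathbb E\Bigl[|D(x,R)|\bigl(|U(x)-U(R)|+|b(x)-b(R)|\bigr)\Bigr].$$

**Lemma 1.** *We have $\mathbb Em^2\le4\varepsilon$ and $\mathbb E|D(x,R)|\le3m(x)$ for every $x$. In particular, $\mathbb E|D|\le6\sqrt\varepsilon$. Moreover, $\mathbb E(U-b)^2\le\frac43\varepsilon$, and every interval $I$ satisfies*
$$\mathbb P(b\in I)\le|I|/2+2\delta.\tag{3}$$

*Proof.* We have $\mathbb ED(x,R)=U(x)-b(x)$. Also, $D$ is antisymmetric and $D(x,x')(b(x)-b(x'))\ge0$. Hence, for $h=U$ and for $h=b$,
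$$\mathbb E[h(U-b)]=\tfrac12\,\mathbb E\bigl[|D(R_1,R_2)|\,|h(R_1)-h(R_2)|\bigr]\ge0.$$
By (2), these two quantities sum to $\frac13-\mathbb Eb^2\le\frac43\varepsilon$. This bounds $\mathbb Em^2$. It also bounds their difference, which is $\mathbb E(U-b)^2$.

Splitting according to whether $|U(x)-U(R)|\le m(x)$ gives $\mathbb E|D(x,R)|\le2m(x)+m(x)^2/m(x)$.

Finally, fix $t\in[-1,1]$ and let $t^*=2F(t)-1$. Whenever $U$ lies strictly between $t$ and $t^*$, monotonicity gives $|U-b|\ge|U-t|$. Thus $|t^*-t|^3/6\le\frac43\varepsilon$, i.e., $|F(t)-\frac{1+t}2|\le\delta$. This implies (3). ∎

**Lemma 2.** *Let $(P,Q)$ be a pair of real random variables, where $P$ has density at most $M$ and $Q$ has no atoms. Let $\psi$ be nondecreasing. Then two independent copies are ordered differently by $P$ and by $Q$ with probability at most $8M\,\mathbb E|P-\psi(Q)|$.*

*Proof.* Put $\zeta_i=|P_i-\psi(Q_i)|$. If the orders differ, then $|P_1-P_2|\le2\max(\zeta_1,\zeta_2)$. Conditioning on copy $i$ gives $\mathbb P(|P_1-P_2|\le2\zeta_i)\le4M\,\mathbb E\zeta_i$. ∎

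### A.3 The Gradient of the Borda Score

**Lemma 3.** *For every unit vector $\theta$, every type $a$ and every $t\in\mathbb R$, we have $\mathbb E[e^{t\rho_\theta}\mid A=a]\le e^{\kappa t^2/2}$. Consequently, for every function $0\le h\le2$, every $0\le j\le5$ and every $y\in(0,1]$,*
$$\mathbb E\bigl[h|\rho_\theta|^j\bigr]\lesssim\lambda(y)^{j/2}\,(\mathbb Eh+y).\tag{4}$$

*Proof.* The Hessian bound gives $p_a(z+t\theta)\ge p_a(z)e^{t\rho_\theta-\kappa t^2/2}$. Integrating proves the first claim. Therefore the event $|\rho_\theta|>2\sqrt{\kappa\lambda(y)}$ has probability at most $y^2$, and by Cauchy–Schwarz it contributes $\lesssim y$ to (4). Its complement contributes $\lesssim\lambda(y)^{j/2}\,\mathbb Eh$. ∎

Differentiating the convolutions $s_{aa'}*p_{a'}$ gives $\nabla b(x)=\mathbb E[T(x,R)\rho(R)]$. This is where the difference structure enters. Hence
$$\nabla b=G(b)-r,\tag{5}$$
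where $r(x)=\mathbb E[D(x,R)\rho(R)]$ and, since $\mathbb E\rho=0$,
$$G(t)=\mathbb E[\operatorname{sign}(t-b)\rho]=2\,\mathbb E[\rho;\,b\le t]=-2\,\mathbb E[\rho;\,b\ge t].\tag{6}$$
The curve $G$ is continuous and of bounded variation. Applying (4) in the direction of $r(x)$, with $h=|D(x,\cdot)|$ and $y=\varepsilon$, Lemma 1 gives
$$|r(x)|\lesssim\sqrt\ell\,m(x),\qquad\|r\|_2\lesssim\sqrt{\ell\varepsilon}.\tag{7}$$

We measure the distance from the ends of the ranking by
$$q_a(t)=\min\{\mathbb P(A=a,\,b\le t),\ \mathbb P(A=a,\,b\ge t)\},\qquad q(t)=\max_aq_a(t).$$
Given $A=a$, the variable $q_a(b)$ is uniform on $[0,\mathbb P(A=a)/2]$. Thus
$$q_A(b)\text{ has density at most }2k,\qquad\mathbb P(q(b)\le y)\le2ky.\tag{8}$$

Set $q_0=C_0\,\delta\,\ell^{2/3}$, where $C_0\ge1$ is a sufficiently large polynomial in $k\kappa$. The implicit constants in the next two lemmas do not depend on $C_0$.

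**Lemma 4 ($G$ does not vanish).** *If $q(t)\ge q_0$, then $|G(t)|\ge q(t)/12$.*

*Proof.* Let $I=[t,t+\delta]$, so that $\mathbb P(b\in I)\le3\delta$ by (3). By (4) and (6), $|G(t')-G(t)|\lesssim\delta\sqrt\ell$ for all $t'\in I$.

Choose $a$ with $q_a(t)=q(t)$, and consider $h=\min\{(b-t)_+,\delta\}$. The events $\{A=a,h=0\}$ and $\{A=a,h=\delta\}$ each have probability at least $q(t)-3\delta$. Applying (1) within type $a$, and then (5) and (7), we obtain
$$\delta\,(q(t)-3\delta)\le2\,\mathbb E[|\nabla b|;\,b\in I]\le6\delta\sup_I|G|+2\sqrt{3\delta}\,\|r\|_2\le6\delta|G(t)|+C_1\delta^2\sqrt\ell,$$
with $C_1\lesssim1$. The claim follows once $C_0\ge2(C_1+3)$. ∎

Let $J_a=\{t:q_a(t)\ge q_0\}$. If $J_a$ is nonempty, it is a closed interval containing a median $t_a$ of $b$ given $A=a$, and we set $w_a=G(t_a)/|G(t_a)|$. Otherwise, let $w_a$ be any unit vector.

**Lemma 5 ($G$ does not turn).** *Fix $a$, write $w=w_a$, and let $G^\perp=G-G_ww$. For $t\in J_a$ and $y=q_a(t)$, we have $G_w(t)\ge|G(t)|/2$ and*
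$$\frac{|G^\perp(t)|}{G_w(t)}\lesssim\frac{\sqrt{\lambda(y)}}{y^{3/2}}\,\bigl\|r\,\mathbb 1\{q(b)\ge y\}\bigr\|_2\lesssim\frac{\ell\sqrt\varepsilon}{y^{3/2}}.\tag{9}$$

*Proof.* Let $I$ be the segment between $t_a$ and $t$, and note that $q\ge q_a\ge y$ on $I$. Assume first that $G_w\ge|G|/2$ throughout $I$. Then $G_w\ge q/24$ on $I$ by Lemma 4.

Fix a unit vector $\theta\perp w$, so that $G_\theta(t_a)=0$. The quotient rule for continuous functions of bounded variation, together with (6), gives
$$\frac{|G_\theta(t)|}{G_w(t)}=\left|\int_I\frac{G_w\,dG_\theta-G_\theta\,dG_w}{G_w^2}\right|=2\left|\mathbb E\left[\frac{G_w(b)\rho_\theta-G_\theta(b)\rho_w}{G_w(b)^2};\ b\in I\right]\right|.$$

Substitute $G(b)=\nabla b+r$ in the numerator. The terms containing $\nabla b$ cancel. Indeed, let $\chi$ be an antiderivative of $\mathbb 1_I/G_w^2$. It is bounded and Lipschitz, so for every type $a'$, integration by parts gives
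$$\int\partial_w[\chi(b)]\,\partial_\theta p_{a'}=-\int\chi(b)\,\partial_w\partial_\theta p_{a'}=\int\partial_\theta[\chi(b)]\,\partial_wp_{a'}.$$
Therefore
$$\frac{|G_\theta(t)|}{G_w(t)}\lesssim\mathbb E\left[\frac{|r|\,(|\rho_\theta|+|\rho_w|)}{q(b)^2};\ q(b)\ge y\right].$$
By (4) and (8),
$$\mathbb E\left[\frac{\rho_\theta^2}{q(b)^4};\ q(b)\ge y\right]\le\sum_{j\ge0}(2^jy)^{-4}\,\mathbb E\bigl[\rho_\theta^2;\ q(b)\le2^{j+1}y\bigr]\lesssim\frac{\lambda(y)}{y^3},$$
and the same holds for $\rho_w$. Cauchy–Schwarz and a supremum over $\theta$ give the first inequality in (9). The second follows from (7) and $\lambda(y)\le2\ell$.

It remains to remove the assumption. The set of $t\in J_a$ for which it holds is closed and contains $t_a$. At any such $t$, the ratio in (9) is $\lesssim\ell\sqrt\varepsilon\,q_0^{-3/2}=C_0^{-3/2}$, hence at most $1$ for large $C_0$. So $G_w(t)\ge|G(t)|/\sqrt2$. Since $G$ is continuous and nonzero on $J_a$, the set is also open in $J_a$, and thus equals $J_a$. ∎

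### A.4 Proof of Theorem 1

Let $\Psi$ be an antiderivative of $1/\max\{|G|,q_0/12\}$. It is increasing and Lipschitz. By Lemma 4, we have $\Psi'\le12/\max\{q,q_0\}$ everywhere and $\Psi'=1/|G|$ on each $J_a$. By (5),
$$\bigl|\nabla[\Psi(b)]-w_A\bigr|\le|\Psi'(b)G(b)-w_A|+\Psi'(b)|r|.$$

The first term is always at most $2$. When $q_A(b)\ge q_0$, it is at most the tangent of the angle between $G(b)$ and $w_A$, which (9) bounds. For the second term, (8) gives $\mathbb E\Psi'(b)^2\lesssim1/q_0$. Using (7), (8) and $\ell\sqrt\varepsilon\le q_0^{3/2}$, we obtain
$$\mathbb E\bigl|\nabla[\Psi(b)]-w_A\bigr|\lesssim q_0+\ell\sqrt\varepsilon\int_{q_0}^\infty y^{-3/2}dy+\sqrt{\ell\varepsilon/q_0}\lesssim q_0.$$

Applying (1) within each type yields constants $c_a$ such that $u(z,a)=\langle w_a,z\rangle+c_a$ satisfies $\mathbb E|\Psi(b)-u|\lesssim q_0$.

Given $A=a$, the density of $u$ is bounded by its total variation, which is at most $\mathbb E[|\rho_{w_a}|\mid A=a]\le\sqrt\kappa$. By Lemma 2 with $P=u$ and $Q=b$, the two orders differ with probability $\lesssim q_0$. Finally, (2) and Lemma 1 give
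$$\mathrm{NL}(f)\le\tfrac12\mathbb E|D|+\mathbb P\bigl(\operatorname{sign}(b(R_1)-b(R_2))\ne v_u\bigr)\lesssim\sqrt\varepsilon+q_0\lesssim\varepsilon^{1/3}\ell^{2/3}.\qquad∎$$

### A.5 Proof of Theorem 2

Now $k=1$, so $q=\min(F,1-F)$ and $q(b)$ is uniform on $[0,\frac12]$. We may assume that $8q_0\le\varepsilon^{1/20}$, since otherwise $1\lesssim\varepsilon$ and the claim is trivial. Write $w=w_1$. We first replace the logarithm in (7) by a factor that depends only on the rank.

**Lemma 6.** *Almost everywhere, $|r(x)|\lesssim\lambda(q(b(x)))^3\,m(x)$.*

*Proof.* Let $t=b(x)$, $y=q(t)$ and $\lambda=\lambda(y)$. If $y<\varepsilon^{1/20}$, then $\ell\le20\lambda$ and (7) suffices. So assume $y\ge\varepsilon^{1/20}\ge8q_0\ge8\delta$. Fix a unit vector $\theta$ and put $W=1+\rho_\theta^4$. We claim that
$$\mathbb E[W;\,|b-t|\le h]\lesssim\lambda^3h\qquad\text{for all }h\ge\sqrt\varepsilon.\tag{10}$$

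Let $I=[t-h,t+h]$. If $h\ge y/4$, then $\mathbb P(b\in I)\le2h$ by (3), and (4) gives (10).

If $h<y/4$, then $\mathbb P(b\in I)\le y/2$. Hence $q\ge y/2$ on $I$, and $G_w\ge y/48$ on $I$ by Lemmas 4 and 5. By (5),
$$\frac y{48}\,\mathbb E[W;\,b\in I]\le\mathbb E[W\partial_wb;\,b\in I]+\mathbb E[W|r|;\,b\in I].\tag{11}$$

For the first term, let $\chi$ be the antiderivative of $\mathbb 1_I$ that vanishes to the left of $I$ if $F(t)\ge\frac12$, and to the right of $I$ otherwise. Then $|\chi|\le2h$ and $\mathbb P(\chi(b)\ne0)\le2y$. The Hessian bounds give $|\partial_wW|\le4\kappa|\rho_\theta|^3$. Integration by parts and (4) yield
$$\mathbb E[W\partial_wb;\,b\in I]=-\mathbb E\bigl[\chi(b)(\partial_wW+W\rho_w)\bigr]\lesssim h\,\mathbb E\bigl[1+|\rho_\theta|^5+|\rho_w|^5;\ \chi(b)\ne0\bigr]\lesssim\lambda^3hy.$$

For the second term, Hölder's inequality, (3) and (7) give
$$\mathbb E[W|r|;\,b\in I]\le\|r\|_2\|W\|_4\,\mathbb P(b\in I)^{1/4}\lesssim\sqrt{\ell\varepsilon}\,(h+2\delta)^{1/4}\le h\sqrt\ell\,(3\delta)^{1/4}\lesssim h\,\varepsilon^{1/20}\le hy.$$
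Here we used that $(h+2\delta)^{1/4}/h$ decreases in $h$ and that $h\ge\sqrt\varepsilon$. Substituting both bounds into (11) proves (10).

Now take $\theta$ in the direction of $r(x)$ and write $m=m(x)\ge\sqrt\varepsilon$. Then $|r(x)|\le\mathbb E[|D(x,R)|\,|\rho_\theta|]$. The event $|\rho_\theta|<|b-t|/m$ contributes at most $m$, by the definition of $m$. On its complement, the inequality $|\rho_\theta|(1+\rho_\theta^2)\le W$ gives
$$|\rho_\theta|\le\frac W{1+(b-t)^2/m^2}.$$
Since $|D|\le2$, summing over dyadic windows and using (10) gives
$$|r(x)|\lesssim m+\sum_{j\ge0}4^{-j}\,\mathbb E[W;\,|b-t|\le2^jm]\lesssim\lambda^3m.\qquad∎$$

We can now prove the theorem. Lemmas 1 and 6 imply
$$\mathbb E|r|\lesssim\|\lambda(q(b))^3\|_2\|m\|_2\lesssim\sqrt\varepsilon,\qquad\|r\,\mathbb 1\{q(b)\ge y\}\|_2\lesssim\lambda(y)^3\sqrt\varepsilon.$$
By (4) and (6), $|G(t)|\lesssim q(t)\sqrt{\lambda(q(t))}$. Combining these bounds with the first inequality in (9),
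$$\mathbb E\bigl[|G^\perp(b)|;\ q(b)\ge q_0\bigr]\lesssim\sqrt\varepsilon\int_0^{1/2}\lambda(y)^4y^{-1/2}dy\lesssim\sqrt\varepsilon,$$
$$\mathbb E\bigl[|G(b)|;\ q(b)<q_0\bigr]\lesssim q_0^2\sqrt\ell\lesssim\sqrt\varepsilon.$$
Let $\nabla^\perp$ denote the gradient orthogonal to $w$. Since $G_w>0$ wherever $q\ge q_0$, equation (5) gives
$$\mathbb E|\nabla^\perp b|+\mathbb E(\partial_wb)_-\lesssim\sqrt\varepsilon.\tag{12}$$

Let $u=\langle w,Z\rangle$ and $\beta(t)=\mathbb E[b\mid u=t]$. The conditional law on each hyperplane $\{u=t\}$ has a potential with Hessian at least $I$, so (F1) applies to it. Thus
$$\mathbb E|b-\beta(u)|\le2\,\mathbb E|\nabla^\perp b|\lesssim\sqrt\varepsilon.$$
The density has Gaussian decay and $\rho$ is Lipschitz, so we may differentiate under the integral:
$$\beta'(u)=\mathbb E[\partial_wb\mid u]+\mathrm{Cov}(b,\rho_w\mid u).$$
By (F1), the covariance is at most $\kappa\,\mathbb E[|\nabla^\perp b|\mid u]$ in absolute value. Hence $\beta$ is Lipschitz, and (12) gives $\mathbb E(\beta'(u))_-\lesssim\sqrt\varepsilon$.

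Write $\beta=\beta_+-\beta_-$, where $\beta_\pm'=(\beta')_\pm$ and $\mathbb E\beta_-(u)=0$. By (1), $\mathbb E|\beta_-(u)|\lesssim\sqrt\varepsilon$. Together with Lemma 1,
$$\mathbb E|U-\beta_+(u)|\le\mathbb E|U-b|+\mathbb E|b-\beta(u)|+\mathbb E|\beta_-(u)|\lesssim\sqrt\varepsilon.$$
Since $\beta_+$ is nondecreasing, Lemma 2 with $P=U$ and $Q=u$ shows that the orders given by $b$ and $u$ differ with probability $\lesssim\sqrt\varepsilon$. Adding $\frac12\mathbb E|D|\le3\sqrt\varepsilon$ gives $\mathrm{NL}(f)\lesssim\sqrt\varepsilon$. ∎

### A.6 Proof of Corollary 1

The accuracies of $v$ and $v_u$ differ by at most $\mathbb P(v\ne v_u)$, which gives the first claim.

For the second, fix $g$ and $\sigma$. On $\{v=\sigma\}$ we have $\sigma(2f-1)\ge0$. Multicalibration and $f(1-f)\le\frac14$ then give
$$\mathbb E\bigl[-\sigma(2Y-1)\,g\,\mathbb 1\{v=\sigma\}\bigr]\le2\bigl|\mathbb E[(Y-f)\,g\,\mathbb 1\{v=\sigma\}]\bigr|\le\alpha.$$
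Replacing $v$ by $v_u$ changes the left-hand side by at most $\mathbb P(v\ne v_u)$. Hence $\gamma(\mathcal G)\le\alpha+\mathrm{NL}(f)$. ∎

### A.7 Proof of Proposition 1

The mean length $M=(Z_1^{(1)}+Z_2^{(1)})/2$ is $N(0,\frac12)$ and independent of $Z_1-Z_2$. For $\Delta>0$, humans prefer the first response exactly when $\frac12-2(M+\Delta/2)>M-\Delta/2$, i.e., when $M<(1-\Delta)/6$. With $\Phi$ the standard normal distribution function, on $\{\Delta>0\}$ we therefore have
$$\mathbb E[2Y-1\mid Z_1-Z_2]=2\Phi\bigl(\sqrt2(1-\Delta)/6\bigr)-1=:H(\Delta).$$
This is positive on $(0,1)$ and negative on $(1,\infty)$.

Consider a linear reward with weight vector $w$. If $w^{(1)}\ge0$, then $\mathbb P(v_u=1\mid\Delta)\ge\frac12$ for $\Delta>0$, by the symmetry of the other coordinates. The choice $(g,\sigma)=(g_2,+1)$ in the definition of $\gamma$ then yields at least $\frac12\mathbb E[|H|g_2]$. If $w^{(1)}<0$, the choice $(g_1,-1)$ similarly yields at least $\frac12\mathbb E[|H|g_1]$.

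Thus $\gamma\ge\gamma_0:=\frac12\min_i\mathbb E[|H|g_i]>0$, which does not depend on $d$. Take $\alpha_0=\gamma_0/2$ and apply Corollary 1 with Theorem 2 and $\kappa=1$. ∎

### A.8 Proof of Proposition 2

**Part 1.** Let the judge prefer the larger feature if $|Z_1-Z_2|>h$ and the smaller one otherwise. A winner is never more than $h$ below the loser, so all responses in a cycle lie within $2h$ of each other. Hence $\mathrm{Cyc}(f)\le(4h)^2/(2\pi)\le3h^2$. The only linear verdicts are $\pm\operatorname{sign}(Z_1-Z_2)$, so for small $h$,
$$\mathrm{NL}(f)=\mathbb P(|Z_1-Z_2|\le h)=(1+o(1))\,h/\sqrt\pi\ge h/2.$$

Let humans prefer a larger block index $\lfloor z/(4h)\rfloor$ and, within a block, a smaller $z$. Given $|Z_1-Z_2|\le h$, the two responses share a block with probability at least $\frac34-o(1)$. The judge therefore beats the increasing linear rule by at least $(\frac12-o(1))h/\sqrt\pi\ge h/4$. The increasing rule has accuracy $1-O(h)$, so it is the better of the two.

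**Part 2.** Let $L$ be large and $K=L^{2/3}$. Define a curve $c:[0,\infty)\to\mathbb R^2$ as follows. It moves at unit speed from $(0,0)$ to $(L,0)$ and then to $(L,K)$. It returns at speed $1/\eta$ to $(0,K)$, where it stays. Let $Z=c(\xi)+N$, with $\xi\sim\mathrm{Exp}(1)$ and $N\sim N(0,I_2)$ independent.

*Regularity.* We have $\nabla^2V(z)=I-\mathrm{Cov}(c(\xi)\mid Z=z)\preceq I$. The exponential law satisfies (1), because $\mathbb E|h(\xi)-h(0)|\le\mathbb E|h'(\xi)|$. By (F2), $Z$ satisfies (1) with constant $2(1+1/\eta)$. Hence $Z/(1+1/\eta)$ is $(1+1/\eta)^2$-regular. By affine invariance, we continue to work with $Z$.

On the difference $z=Z_1-Z_2$, let the verdict be the odd function
$$s(z)=\operatorname{sign}\Bigl(z^{(1)}+\operatorname{sign}(z^{(2)})\,\mathbb 1\{|z^{(2)}|>K/2\}\Bigr).$$

*Cycles.* Except with probability $3e^{-K^2/32}$, all three noise vectors have norm below $K/4$. Assume this. If no $\xi_i$ lies in $[L,L+K]$, the verdicts follow the score $Z^{(1)}+\mathbb 1\{\xi>L+K\}$, and there is no cycle. So a cycle contains a response with $Z^{(1)}>L-K/4$. A winner's first coordinate is never more than $1$ below the loser's, so all three responses have $Z^{(1)}>L-K/4-2$. Since $\xi\ge c^{(1)}(\xi)$, all three have $\xi>L-K/2-2$. Thus
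$$\mathrm{Cyc}(f)\le e^{-3(L-K/2-2)}+3e^{-K^2/32}=e^{-3L+o(L)}.$$

*Nonlinearity.* Let a unit vector $w$ make angle $\varphi$ with $(1,0)$, and let $c_1>0$ denote a small absolute constant. On the unit disc, $s(z)=\operatorname{sign}z^{(1)}$. The density of $Z_1-Z_2$ there is at least $c_1$, by considering the event $\xi_1,\xi_2\le1$. If $\varphi\ge1/(10K)$, the verdicts therefore disagree with probability at least $c_1/(10K)$.

If $\varphi<1/(10K)$, then $s(z)=1$ and $\langle w,z\rangle<0$ on the box $[-\frac34,-\frac14]\times[K,K+1]$. Considering the event $\xi_1\ge(1+\eta)L+K$ and $\xi_2\le1$ shows that this box has probability at least $c_1e^{-(1+\eta)L-K}$.

Hence $\mathrm{NL}(f)\ge e^{-(1+\eta)L-o(L)}$, and
$$\frac{\mathrm{NL}(f)}{\mathrm{Cyc}(f)^{1/3+\eta}}\ge e^{2\eta L-o(L)}\longrightarrow\infty.\qquad∎$$
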